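# Malicious Membership Queries Force Large Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the hypotheses of an exact learner must be when its equivalence queries are answered correctly but its membership queries may receive persistent, malicious lies. We treat (1) monotone DNF formulas and (2) deterministic finite acceptors. Angluin, Kriķis, Sloan and Turán learned both classes in polynomial time, using hypotheses that may grow with the number of lies.

For (1), let the target have $m$ terms over $n$ variables, let there be $\ell$ lies, and limit hypotheses to $Bm$ terms. We show that the optimal number of queries and the optimal running time are both $\ell^{\Theta(\log m/\log B)}$, provided that $m$ is large, $\ell\ge m^2$, $m\log\ell\le n\le\ell$ and $\log^3\ell\le B\le m^{1/36}$. The lower bound is unconditional and allows randomization and arbitrary DNF hypotheses. The matching algorithm is deterministic. For each fixed $\varepsilon>0$ it runs in polynomial time with hypotheses of $O(m^{1+\varepsilon}\log(m+n\ell))$ terms, and $\varepsilon$ cannot be replaced by $o(1)$. If lies are replaced by omissions, $m$ terms and polynomially many queries suffice.

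For (2), with lies of table-size $s^3$, learning $s$-state acceptors over a fixed alphabet with $s$-state hypotheses takes $2^{\Omega(s)}$ queries. Hypotheses with $s^{1+o(1)}$ states still require superpolynomially many.

**Keywords:** Exact learning, malicious membership queries, hypothesis size, lower bounds

## 1. Introduction

The classical query algorithms for monotone DNF formulas and for DFA's (Angluin, 1988, 1987) never propose a hypothesis larger than the target. This is useful whenever an equivalence query stands for showing a hypothesis to an expert, or for putting it into service until it fails.

Angluin, Kriķis, Sloan and Turán (1997), henceforth AKST, showed that both classes remain learnable in polynomial time when membership answers may be maliciously wrong. Their algorithms give up this property. For an $m$-term formula and $\ell$ lies, the analysis of their Theorem 5 allows hypotheses of $O(m+n\ell)$ terms. Their DFA learner (Corollary 5) may build the lies into its hypotheses as exceptions.

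AKST ask for nontrivial lower bounds for the classes they learn, and they ask how lies compare with omissions. We address both questions for learners with hypotheses of limited size.

### 1.1. Monotone DNF Formulas

We determine how far the hypotheses in Theorem 5 of AKST can be shrunk. In polynomial time, the dependence on $n$ and $\ell$ can be made logarithmic at the price of a factor $m^{\varepsilon}$. Some such factor is necessary. In the range given in the abstract, hypotheses of $m^{1+\varepsilon}$ terms cost $\ell^{\Theta(1/\varepsilon)}$ queries.

In the lower bound, the targets have so few positive examples that the membership oracle can deny them all. Certain positive examples are common to all the targets. A small hypothesis must cover many of these with one term, and that term almost surely covers a negative example as well.

### 1.2. Lies and Omissions

We show that omissions do not force any growth: polynomially many queries suffice with $m$-term hypotheses. With $n=\ell=m^2$ and lies in place of omissions, the same task takes $m^{\Omega(\log m)}$ queries. If a logarithmic factor more terms are allowed, omissions can be handled in polynomial time, while lies still require superpolynomially many queries.

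### 1.3. Finite Acceptors

For DFA's, polynomial query complexity again requires polynomial growth of the hypotheses. Near the size of the target the cost is exponential. With $\Delta$ spare states and lies of table-size $s^3$, an $s$-state target requires about $2^{s/(4\Delta+4)}$ queries.

### 1.4. Related Work

Bisht, Bshouty and Khoury (2008) extended the positive results of AKST to all efficiently learnable classes that are closed under projection. Bennet and Bshouty (2005) gave attribute-efficient transformations. These works allow hypotheses from outside the target class. Feldman, Shah and Wadhwa (2007) separated *random* omissions from *random* persistent errors, assuming that learning parities with noise is hard.

Our lower bounds use the approximate fingerprint method of Angluin (1990), who showed that neither of our classes is polynomially learnable from proper equivalence queries alone. Hellerstein, Kletenik, Sellie and Servedio (2012) sharpened her DNF argument into a tradeoff between the number and the size of equivalence queries. The hard targets in those proofs have exponentially many positive examples, so an oracle with few lies cannot deny them all. We need fingerprints for very sparse targets.

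For truthful membership queries, Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996) characterized polynomial query complexity. Hellerstein and Raghavan (2005) proved lower bounds for learning general DNF with size-limited DNF hypotheses. Our classes are easy when the answers are truthful, so here the difficulty comes entirely from the lies.

Our algorithm uses greedy covering (Lovász, 1975) and iterative reweighting in the style of Littlestone (1988), Clarkson (1995), and Brönnimann and Goodrich (1995). The count of anchors in Section 4 is a variant of the count of local minima in Lemma 8 of AKST.

## 2. Preliminaries

### 2.1. Queries

We use the models of AKST. An equivalence query $\mathrm{EQ}(h)$ returns "yes" if $h$ equals the target, and a true counterexample otherwise. A *malicious membership query* MMQ may return the wrong label. A *limited membership query* LMQ may return the omission $\perp$, but never a wrong label. Membership answers are persistent.

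An adversary chooses the counterexamples and the faulty strings. Over $\{0,1\}^n$ there are at most $\ell\ge1$ faulty strings. For DFA's we instead bound their *table-size* $L$, which is their number plus their total length. The learner is given this bound and a bound on the size of the target.

A learner succeeds when an equivalence query returns "yes". A size limit on hypotheses applies to every equivalence query. We say that learning *requires $Q$ equivalence queries* if no randomized learner can guarantee success with probability $1/2$ using fewer, whatever its running time and however many membership queries it makes. We write $\log$ for the binary logarithm.

### 2.2. Monotone DNF Formulas

Order $\{0,1\}^n$ coordinatewise. The *meet* $u\wedge v$ is the coordinatewise minimum. Changing one 1 of $v$ to 0 gives a *child* of $v$, and $v$ is a *parent* of that point.

We identify a monotone term with its least satisfying point $t$, and say that $t$ *covers* $v$ if $t\le v$. The terms of the target $f$ are its minimal positive points. "Positive" and "negative" always refer to the true labels.

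### 2.3. Fingerprints

The following lemma adapts Angluin's argument to lies.

**Lemma 1.** *Let $f$ be a random target whose set of positive examples always fits within the budget for lies. Suppose that for every permitted hypothesis $h$ there is a string $w_h$ with $\Pr[f(w_h)=h(w_h)]\le p$. Then learning with EQ's and MMQ's requires $1/(2p)$ equivalence queries.*

**Proof:** The adversary answers every membership query with 0, which is within its budget. It answers $\mathrm{EQ}(h)$ with $w_h$ whenever this is a counterexample, and gives any correct answer otherwise.

Fix the learner's coins. Let $h_1,\dots,h_Q$ be the first $Q$ hypotheses it would propose if it always received 0 and $w_h$. These do not depend on $f$. With probability at least $1-Qp$, each $w_{h_i}$ is a counterexample to $h_i$, and then the real run proposes the same hypotheses without success. Averaging over the coins, some target has success probability at most $Qp$. ∎

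## 3. A Lower Bound for Monotone DNF

**Theorem 1.** *Let $m\ge2$, $B\ge1$ and $n\ge m\log\ell$. Consider learning monotone DNF formulas of at most $m$ terms from EQ's and MMQ's with $\ell$ lies, using arbitrary DNF hypotheses of at most $Bm$ terms.*

*(a) If $\ell\ge2m$, this requires $\frac12\, m^{\lfloor\log(\ell/m)\rfloor/B-1}$ equivalence queries.*

*(b) If $\ell\ge m^2$ and $\log\ell\le B\le m^{1/9}$, this requires $\frac1{2m}\,\ell^{\log m/(36\log B)}$ equivalence queries.*

We build the targets from covering arrays. An $m\times k$ array over $\{1,\dots,q\}$ has *strength $r$* if, in every set of $r$ columns, each of the $q^r$ patterns occurs in some row.

**Lemma 2.** *Suppose that such an array exists with $1\le r\le k$, and that $n\ge kq$ and $\ell\ge m2^k$. Let $\tau$ be an integer with $0\le\tau\le k$ and $M(\tau/k)^r<q^r$. Then learning $m$-term monotone DNF with DNF hypotheses of at most $M$ terms requires $q^{\tau+1}/(2m)$ equivalence queries.*

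**Proof:** Arrange $kq$ of the variables in $k$ groups $\{x_{i,1},\dots,x_{i,q}\}$. To a row $\rho$ associate the conjunction of all $n$ variables except $x_{1,\rho_1},\dots,x_{k,\rho_k}$. This term has $2^k$ satisfying points.

Permute the symbols in each column of the array, uniformly and independently. Let $f$ be the disjunction of the terms of the resulting rows. It has at most $m2^k\le\ell$ positive points.

Call a point a *test point* if it has exactly $r$ zeros, lying in $r$ different groups. There are $\binom kr q^r$ test points. The permuted array still has strength $r$, so every test point is always positive.

Each permuted row is uniform in $\{1,\dots,q\}^k$. A fixed point with more than $\tau$ zeros can satisfy its term only if these zeros lie in different groups, and then does so with probability at most $q^{-\tau-1}$. Such a point is therefore positive with probability at most $p=mq^{-\tau-1}$.

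Let $h$ have at most $M$ terms. If $h$ accepts a point with more than $\tau$ zeros, take that point as $w_h$. Otherwise, consider any satisfiable term of $h$. Its least satisfying point has at most $\tau$ zeros, and these include the zeros of every other satisfying point. So the term accepts at most
$$\binom{\tau}{r}\le(\tau/k)^r\binom kr$$
test points. By the assumption on $M$, some test point is rejected by $h$, and we take it as $w_h$. Now apply Lemma 1. ∎

**Proof of Theorem 1:** Put $k=\lfloor\log(\ell/m)\rfloor$, so that $m2^k\le\ell$. In both parts we will have $q\le m$, and hence $kq\le n$.

(a) Take $q=m$ and $r=1$, and use the array of the $m$ constant rows. With $\tau=\lceil k/B\rceil-1$ we have $Bm\tau/k<m$, so Lemma 2 gives the bound.

(b) Here $B\ge2$. Put
$$r=\lceil4\log B\rceil,\qquad x=(m/B)^{1/r},\qquad q=\lfloor x\rfloor,\qquad \tau=\lfloor k/2\rfloor .$$
Since $r\le5\log B\le\log m$, we have $r\le\lfloor\log m\rfloor\le k$. Also
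$$\log x\ \ge\ \frac{8\log m}{45\log B}\ \ge\ \frac85 ,$$
so $x>3$. It follows that $q\ge 3x/4\ge x^{2/3}$.

Consider a uniformly random $m\times k$ array. It misses a given pattern in given columns with probability at most $e^{-m/q^r}\le e^{-B}<1/\ell$. There are at most $2^kq^r\le\ell$ choices of columns and pattern, so an array of strength $r$ exists.

Since $(3/2)^4>4$, we have $(3/2)^r>B^2$. Therefore
$$(2q)^r\ge(3/2)^r\,m/B>Bm,$$
and Lemma 2 applies with $M=Bm$. Finally,
$$\log q\ge\frac23\log x\ge\frac{\log m}{9\log B}\qquad\text{and}\qquad \tau+1\ge\frac{k+1}2\ge\frac{\log\ell}4 .$$
Hence $q^{\tau+1}\ge\ell^{\log m/(36\log B)}$. ∎

## 4. A Matching Algorithm

Throughout this section and the next, $K=m+n\ell$.

**Theorem 2.** *For every integer $d\ge1$, a deterministic algorithm learns monotone DNF formulas of at most $m$ terms from EQ's and MMQ's with $\ell$ lies, using monotone hypotheses of $O(mK^{1/d}\log(dK))$ terms. It makes $(dK)^{O(1)}(em)^d$ queries and runs in time $(dK)^{O(1)}(em)^{2d}$. The implied constants are absolute.*

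### 4.1. The Algorithm

The algorithm keeps a large pool $G$ of candidate terms and shows only a few of them in each query. Among any $dm$ positive points, some $d$ are covered by one term of $f$, so their meet is positive. Such a meet leads to a useful new candidate, unless a useful old candidate already covers the same $d$ points. The learner cannot tell which candidates are useful. It therefore chooses its hypotheses so that *every* candidate rarely covers $d$ points of a batch.

There are two subroutines and two constants,
$$\gamma=3\lceil(4K)^{1/d}\rceil\qquad\text{and}\qquad J=2K(n+2).$$

CHAIN$(v)$ starts at $v$ and repeatedly moves to the first child whose MMQ answer is 1, until there is no such child. It returns the list of points visited, beginning with $v$. The list has at most $n+1$ points and costs at most $n^2$ queries.

COVER$(X,G,\nu)$ takes a set $X$ of points and positive weights $\nu$ on $G$. Call $x\in X$ *heavy* if the members of $G$ that cover it have total weight greater than $\nu(G)/(\gamma m)$. The subroutine repeatedly selects a member of $G$ that covers the most heavy points not yet covered. When none remain, it returns the disjunction of the selected terms. The empty disjunction is false.

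The main algorithm is in Figure 1. A list $Y_i$ may contain repeated points, and its entries are counted with multiplicity.

```
SmallDNF()
{
  G = ∅
  Repeat                                         /* a stage */
  {
    X = ∅;  ω(t) = 1 for each t ∈ G
    For (i = 1, ..., J)                          /* a block */
    {
      ν = ω;  Y_i = the empty list
      Repeat d·m times                           /* a round */
      {
        h = Cover(X, G, ν);  v = EQ(h)
        If (v == "yes")  Output h and halt
        If (h(v) == 1)
          { Delete from G every t ≤ v;  Abandon this stage }
        C = Chain(v)
        If (C contains a point of X)
        {
          y = the first point of C that is in X
          Append y to Y_i
          Multiply ν(t) by γ for each t ∈ G with t ≤ y
        }
        Add the points of C to X
      }
      Double ω(t) for each t ∈ G covering at least d entries of Y_i
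    }
    For (each i and each choice of d entries of Y_i)
      Add to G the points of Chain(the meet of these entries)
  }
}
```
*Figure 1.* The algorithm SMALLDNF. Only $G$ is carried from one stage to the next.

### 4.2. Analysis of SMALLDNF

Fix a run, and let $S$ be the set of points on which the oracle lies in it. An *anchor* is a positive point that is a term of $f$ or a parent of a point of $S$. There are at most $K$ anchors.

**Lemma 3.** *If $v$ is positive, then the positive points of* CHAIN$(v)$ *form a nonempty initial segment. The last of them, denoted $z(v)$, is an anchor.*

**Proof:** The chain descends and $f$ is monotone, which gives the first statement. If the chain continues past $z(v)$, the next point is a negative child that was answered 1, so it is in $S$. If the chain stops at $z(v)$, all children of $z(v)$ were answered 0. Then either $z(v)$ is a term of $f$, or it has a positive child, which must be in $S$. ∎

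Say that $t\in G$ *spoils* block $i$ if it covers at least $d$ entries of $Y_i$. Call a stage *complete* if it reaches the final loop. In a complete stage, $G$ does not change before that loop.

**Claim 1.** *In a complete stage, each $t\in G$ spoils at most $2n+2$ blocks.*

**Proof:** Consider a round that appends a point $y$. We have $y\le v$ and $h(v)=0$, so $h(y)=0$. Since $y$ was in $X$ when $h$ was computed, it was not heavy. The round therefore multiplies $\nu(G)$ by at most
$$1+\frac{\gamma-1}{\gamma m}\le1+\frac1m .$$
After the $dm$ rounds of a block, $\nu(G)\le e^d\omega(G)$.

Any $t$ that spoils the block then has $\nu(t)\ge\gamma^d\omega(t)$. So the spoilers have total $\omega$-weight at most
$$(e/\gamma)^d\,\omega(G)\le\frac{\omega(G)}{4K},$$
and the doubling step multiplies $\omega(G)$ by at most $1+1/(4K)$.

Initially $\omega(G)=|G|\le2^n$. After all $J$ blocks,
$$\omega(G)\le2^ne^{J/(4K)}\le2^{n+J/(2K)}=2^{2n+2}.$$
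A term that spoils $j$ blocks ends with weight $2^j$, so $j\le2n+2$. ∎

**Claim 2.** *Every complete stage adds to $G$ an anchor that was not in $G$.*

**Proof:** All counterexamples in the stage are positive. Call a round *fresh* if its counterexample $v$ has $z(v)\notin X$ at the start of the round. A fresh round adds a new anchor to $X$, so the stage has at most $K$ fresh rounds.

By Claim 1, the anchors in $G$ together spoil at most $K(2n+2)$ blocks. Since $K+K(2n+2)<J$, some block $i$ has no fresh round and is spoiled by no anchor in $G$.

In each round of this block, $z(v)\in X$. So a point $y$ is appended, and it comes no later than $z(v)$ in the chain. By Lemma 3, $y$ is positive. Thus $Y_i$ consists of $dm$ positive entries, and some term of $f$ covers $d$ of them. Their meet $u$ is positive.

The final loop adds the anchor $z(u)$ to $G$. This anchor covers those $d$ entries, because $z(u)\le u$. Had it been in $G$ earlier in the stage, it would have spoiled block $i$. ∎

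**Proof of Theorem 2:** A deleted point lies below a negative counterexample, so it is negative. In particular, anchors are never deleted. By Claim 2 there are at most $K$ complete stages.

Each complete stage inserts at most $J(n+1)\binom{dm}{d}\le J(n+1)(em)^d$ points into $G$. Each abandoned stage deletes at least one point, namely a term of $h$ that covers $v$. So there are at most
$$1+K+KJ(n+1)(em)^d$$
stages. The algorithm therefore halts, and it can halt only on "yes".

Each stage has at most $Jdm$ rounds. Since $m,n\le K$, the query bound follows. A round takes time $(dK)^{O(1)}(|G|+1)$, because the weights are integers no larger than $2^J\gamma^{dm}$. This gives the time bound.

It remains to bound the size of the hypotheses. Let $R$ be a nonempty set of heavy points. By averaging with respect to $\nu$, some member of $G$ covers more than $|R|/(\gamma m)$ of them. Since $|X|\le Jdm(n+1)$, COVER selects at most
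$$1+\gamma m\ln\big(Jdm(n+1)\big)=O\big(mK^{1/d}\log(dK)\big)$$
terms. ∎

### 4.3. The Tradeoff

**Corollary 1.** *Let $m$ be sufficiently large, and let $\ell\ge m^2$, $m\log\ell\le n\le\ell$ and $\log^3\ell\le B\le m^{1/36}$. With hypotheses of at most $Bm$ terms, the optimal number of queries and the optimal running time are both $\ell^{\Theta(\log m/\log B)}$. This holds for deterministic and randomized learners, and for monotone and general DNF hypotheses.*

**Proof:** Put $\alpha=\log m/\log B\ge36$. Since $m\le\sqrt\ell$, Theorem 1(b) gives the lower bound $\frac12\ell^{\alpha/36-1/2}\ge\frac12\ell^{\alpha/72}$.

For the upper bound, take $d=\lceil6\log\ell/\log B\rceil$ in Theorem 2. Since $K\le\ell^3$, the hypotheses have $O(m\sqrt B\log\ell)$ terms. This is at most $Bm$ for large $m$. The time is $\ell^{O(1)}m^{O(d)}=\ell^{O(\alpha)}$. ∎

**Corollary 2.** *For each fixed $\varepsilon>0$ and all $m\ge2$, $n$ and $\ell$, polynomial time suffices with hypotheses of $O(m^{1+\varepsilon}\log K)$ terms. Polynomially many queries do not suffice with DNF hypotheses of $m^{1+o(1)}$ terms, even when $n=\ell=m^2$.*

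**Proof:** Take $d=\lceil\log K/(\varepsilon\log m)\rceil$ in Theorem 2. Then $K^{1/d}\le m^\varepsilon$ and $(em)^d\le m^{3d}\le m^3K^{3/\varepsilon}$.

For the second statement, fix any $0<\delta\le1/9$ and apply Theorem 1(b) with $B=m^\delta$. For large $m$ it gives $\frac12m^{1/(18\delta)-1}$ queries, and $\delta$ can be arbitrarily small. ∎

## 5. Comparison with Omissions

We use the strict model of AKST, in which the final hypothesis must also be correct on the omitted points.

**Theorem 3.** *Monotone DNF formulas of at most $m$ terms can be learned despite $\ell$ omissions with $K+\ell+1$ EQ's and $K^{O(1)}$ LMQ's, using monotone hypotheses of at most $m$ terms and unrestricted computation. With hypotheses of at most $1+m\ln K$ terms, they can be learned in polynomial time.*

**Proof:** The learner keeps an antichain $P$ of positive points, initially empty. To *insert* a positive point $v$ that no member of $P$ covers, it descends from $v$ through children answered 1 for as long as possible. It adds the resulting point $p$ to $P$ and removes the other members that $p$ covers.

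The set $P$ remains an antichain. The point $p$ is a term of $f$ or a parent of an omitted point. It was not covered by $P$ before, and it stays covered afterwards. So there are at most $K$ insertions.

Before each equivalence query the learner builds a set $G$, starting from $G=P$. For every $u\in G$ and $p\in P$ with $u\not\le p$, it queries $u\wedge p$:

- On answer 0, it discards the point.
- On answer $\perp$, it adds the point to $G$.
- On answer 1, it inserts the point and starts building $G$ again.

The last step is legitimate. Every $u\in G$ lies below a member of the antichain $P$, so $p\le u$ would force $u=p$. Hence $u\wedge p<p$, and no member of $P$ covers $u\wedge p$. Since $|G|\le K+\ell$, all this takes polynomial time.

Suppose that $G$ is finished, and let $t$ be a term of $f$ that covers some member of $P$. Choose $u$ minimal among the points of $G$ with $u\ge t$. Then $u$ covers every $p\in P$ that $t$ covers. Otherwise $u\wedge p\ge t$ would be a positive point that was queried and not answered 1. It would then be in $G$, contradicting the minimality of $u$. So at most $m$ positive points of $G$ cover all of $P$.

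The hypothesis is a smallest cover of $P$ by points of $G$ that lie below no negative counterexample seen so far. It has at most $m$ terms. A positive counterexample is not covered by $P$, and the learner inserts it. A negative counterexample permanently excludes a negative point of $G$, which must be an omitted point. So there are at most $K+\ell$ counterexamples.

Only the choice of a smallest cover may take superpolynomial time. A greedy cover has at most $1+m\ln K$ terms and can be used instead. ∎

**Corollary 3.** *Let $n=\ell=m^2$, with $m$ large. With $m$-term hypotheses, omissions cost polynomially many queries, while lies require $m^{\Omega(\log m)}$. With hypotheses of $4m\log m$ terms, omissions cost polynomial time, while lies require $m^{\Omega(\log m/\log\log m)}$ queries.*

**Proof:** Here $1+m\ln K\le4m\log m$. Combine Theorem 3 with Theorem 1(a) for $B=1$, and with Theorem 1(b) for $B=4\log m$. ∎

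## 6. Lower Bounds for Finite Acceptors

In both constructions, certain *public* words are accepted by all the targets. Call a word *possible* if some target accepts it. If a hypothesis rejects a public word or accepts an impossible one, that word serves as $w_h$ in Lemma 1. So we need only consider hypotheses that accept all public words and only possible words.

### 6.1. Few Spare States

**Theorem 4.** *Let $T\ge1$ and $\Delta\ge0$ be integers, and let $s=4T+3$. Over an alphabet of eight letters, learning $s$-state DFA's from EQ's and MMQ's with $L=s^3$, using DFA hypotheses of at most $s+\Delta$ states, requires $2^{T/(\Delta+1)-2}$ equivalence queries.*

**Proof:** The letters are $\mathtt a,\mathtt z,\mathtt{in}_0,\mathtt{in}_1,\mathtt{out}_0,\mathtt{out}_1$ and the digits $0,1$. Choose $\sigma\in\{0,1\}^T$ uniformly.

The target has states $E_t$ and $F_t$ for $1\le t\le T$, states $I_{t,0}$ and $I_{t,1}$ for $1\le t\le T+1$, and a dead state. It starts in $E_1$ and accepts only in $F_T$. For $t<T$, the letter $\mathtt a$ leads from $E_t$ to $E_{t+1}$, and $\mathtt z$ leads from $F_t$ to $F_{t+1}$. For $1\le t\le T$ and $b\in\{0,1\}$ there are transitions
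$$E_t\xrightarrow{\ \mathtt{in}_b\ }I_{t,\,b\oplus\sigma_t}\xrightarrow{\ b\ }I_{t+1,\,b}\xrightarrow{\ \mathtt{out}_b\ }F_t .$$
All other transitions lead to the dead state.

Every accepted word has length $T+2$ and has the form $\mathtt a^*\,\mathtt{in}_b\{0,1\}^*\,\mathtt{out}_{b'}\,\mathtt z^*$. If it contains digits, the first is $b$ and the last is $b'$. Given $\sigma$, such a word is determined by $b$ and the positions of its in-letter and out-letter. So the accepted words have table-size at most $2T^2(T+3)\le s^3$. The public words are
$$\mathtt a^{t-1}\,\mathtt{in}_b\;b\;\mathtt{out}_b\,\mathtt z^{T-t}\qquad(1\le t\le T,\ b\in\{0,1\}).$$

We now count the states of a hypothesis $h$. If two prefixes of public words reach the same state, their continuations can be exchanged. The two prefixes must therefore have the same length, the same number of in-letters, and the same number of out-letters.

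It follows that the prefixes with no in-letter use at least $T$ states, and those with an out-letter use at least $T$ others. A word of length $T+3$ reaches one further state, from which nothing is accepted. The remaining prefixes of length $t$ are
$$x_{t,b}=\mathtt a^{t-1}\mathtt{in}_b\quad(1\le t\le T)\qquad\text{and}\qquad y_{t,b}=\mathtt a^{t-2}\mathtt{in}_b\,b\quad(2\le t\le T+1).$$
The prefixes $x_{t,0}$ and $x_{t,1}$ reach different states, since no possible word contains $\mathtt{in}_0\,1$. So do $y_{t,0}$ and $y_{t,1}$, since none contains $0\,\mathtt{out}_1$. Each of the $T+1$ lengths thus contributes at least two more states, which accounts for $s$ states in all.

Call $t\in\{2,\dots,T\}$ *tight* if its four prefixes reach only two states. At most $\Delta$ of these values are not tight. Cut $\{1,\dots,T\}$ just before each value that is not tight. One of the pieces is an interval $\{i,\dots,j\}$ with at least $T/(\Delta+1)$ elements, in which $i+1,\dots,j$ are all tight.

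Put $b_i=0$. For $t=i+1,\dots,j$, tightness lets us choose $b_t$ so that $x_{t,b_t}$ reaches the same state as $y_{t,b_{t-1}}$. Let
$$w_h=\mathtt a^{i-1}\,\mathtt{in}_0\;b_ib_{i+1}\cdots b_j\;\mathtt{out}_{b_j}\,\mathtt z^{T-j}.$$
By induction, after reading $b_t$ the hypothesis is in the state reached by $y_{t+1,b_t}$. Hence it accepts $w_h$.

The target accepts $w_h$ only if $\sigma_t=b_{t-1}\oplus b_t$ for all $i<t\le j$. This has probability $2^{-(j-i)}\le2^{1-T/(\Delta+1)}$. Now apply Lemma 1. ∎

### 6.2. Polynomially Many Spare States

**Theorem 5.** *For each integer $T\ge2$ there are infinitely many $s$ with the following property. Over an alphabet of three letters, learning DFA's of at most $s$ states from EQ's and MMQ's with $L=s^3$, using DFA hypotheses of at most $s^{1+1/(T+1)}$ states, requires $s^{T/2-1}$ equivalence queries.*

**Proof:** Let $D$ be a large power of 2, and put
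$$W=D^T,\qquad\beta=\log W,\qquad\lambda=\beta D,\qquad s=3TW\beta .$$
The alphabet is $\{0,1,\mathtt a\}$. A *label* is one of the $W$ strings in $\{0,1\}^\beta$.

For each $t=1,\dots,T$, independently partition the labels uniformly at random into groups of size $D$. The target accepts the words
$$i_0\,\mathtt a^\lambda\,i_1\,\mathtt a^\lambda\cdots\mathtt a^\lambda\,i_T$$
in which, for every $t$, the labels $i_{t-1}$ and $i_t$ share a group of the $t$-th partition. The public word of label $i$ is the one with $i_0=\dots=i_T=i$.

A DFA for this language reads $i_0$ with $W-1$ states. For each of the $TW/D$ groups, it uses $\lambda$ states to count the run of $\mathtt a$'s and at most $D\beta$ states to read the next label. With an accepting state and a dead state, the total is at most $W+1+2TW\beta\le s$. The target accepts $WD^T=W^2$ words, each shorter than $s$, so their table-size is at most $s^3$.

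Let $h$ have at most $TW\lambda/2=sD/6$ states. Call two labels *$t$-equivalent* if their public words reach the same state of $h$ at the end of the $t$-th run of $\mathtt a$'s. Call $(t,i)$ *solitary* if $i$ is $t$-equivalent to no other label.

All possible words have the same length, so prefixes of public words with different lengths reach different states. If $(t,i)$ is solitary, then by determinism no other public word shares a state with that of $i$ after any of the $\lambda$ letters of run $t$. Each solitary pair thus owns $\lambda$ states, and there are at most $TW/2$ solitary pairs.

Let $\pi_t$ be a permutation of the labels that cycles each $t$-equivalence class. Given $i_0$, put $i_t=\pi_t(i_{t-1})$ and form the word $i_0\mathtt a^\lambda\cdots\mathtt a^\lambda i_T$. By induction, at the end of run $t$ this word reaches the same state as the public words of $i_{t-1}$ and $i_t$. Hence $h$ accepts it.

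If $i_0$ is uniform, then so is every $i_{t-1}$. The expected number of $t$ with $i_t\ne i_{t-1}$ is therefore at least $T/2$. Let $w_h$ be such a word with at least $T/2$ changes of label.

Two given distinct labels share a group with probability $(D-1)/(W-1)\le D/W$. So the target accepts $w_h$ with probability at most $(D/W)^{T/2}=W^{-(T-1)/2}$, and Lemma 1 gives $\frac12W^{(T-1)/2}$ queries.

For fixed $T$ and growing $D$ we have $W=s^{1-o(1)}$ and $D=s^{1/T-o(1)}$. Thus eventually $sD/6\ge s^{1+1/(T+1)}$ and $\frac12W^{(T-1)/2}\ge s^{T/2-1}$. ∎

Since $T$ is arbitrary, no learner with hypotheses of $s^{1+o(1)}$ states has polynomial query complexity at $L=s^3$.

## 7. Summary

*Table 1.* Results for monotone DNF with $n=\ell=m^2$ and $m$ large, and for DFA's with $L=s^3$. The constant $\varepsilon>0$ is sufficiently small. The last row holds for infinitely many $s$.

| Class | Faults | Hypothesis size | Cost | Source |
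|---|---|---|---|---|
| Monotone DNF | Omissions | $m$ | Polynomially many queries | Theorem 3 |
| Monotone DNF | Lies | $m$ | $m^{\Omega(\log m)}$ queries | Corollary 3 |
| Monotone DNF | Omissions | $4m\log m$ | Polynomial time | Theorem 3 |
| Monotone DNF | Lies | $4m\log m$ | $m^{\Omega(\log m/\log\log m)}$ queries | Corollary 3 |
| Monotone DNF | Lies | $m^{1+\varepsilon}$ | $m^{\Theta(1/\varepsilon)}$ queries and time | Corollary 1 |
| DFA's | Lies | $s$ | $2^{\Omega(s)}$ queries | Theorem 4 |
| DFA's | Lies | $s^{1+\varepsilon}$ | $s^{\Omega(1/\varepsilon)}$ queries | Theorem 5 |

## 8. Discussion and Open Problems

All our lower bounds depend on a limit on hypothesis size, as they must, since AKST learn both classes in polynomial time without one. In particular, Corollary 3 separates lies from omissions only for size-limited hypotheses.

Corollary 1 determines the exponent up to a constant factor, which we have not tried to optimize. It does not cover $B<\log^3\ell$. Is the quasi-polynomial lower bound of Theorem 1(a) tight for hypotheses of at most $m$ terms?

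For DFA's we have proved only lower bounds. Do polynomially many queries suffice with hypotheses of $s^{1+\varepsilon}\log^{O(1)}L$ states?
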